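# Which Score-Driven Updates Are Exactly Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-driven updates are known to be posterior means in natural exponential families with conjugate priors, and elsewhere they are treated as approximations. We show that the Beta-$t$-EGARCH update is exactly a posterior mean, at every gain, if and only if there is at least one degree of freedom. The predictive law is unique, explicit, and compactly supported. We then classify smooth location and log-scale families. Under a moment condition on the predictive laws, the update is exact at arbitrarily small gains only for Gaussian densities and for EGB2 densities whose shape parameters sum to at least one. The explicit updates for Student-$t$ location, Gaussian log variance, and Poisson log intensity are not posterior means under any predictive law. The implicit update for Gaussian log variance always is.

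*Keywords:* score-driven models; posterior mean; Beta-$t$-EGARCH; EGB2 distribution; implicit updating.

*2020 Mathematics Subject Classification:* Primary 62M20; Secondary 62C10, 62E10.

## 1. Introduction

A score-driven model moves a time-varying parameter in the direction of the likelihood score; see Creal, Koopman, and Lucas (2013) and Harvey (2013). Much of its practical value comes from heavy-tailed densities, whose bounded scores limit the effect of outliers. Leading examples are the Beta-$t$-EGARCH model of Harvey and Chakravarty (2008), the Student-$t$ location filter of Harvey and Luati (2014), and the exponential generalized beta (EGB2) models of Caivano and Harvey (2014).

Our point of departure is Hansen and Tong (2026). They show that a score-driven update of the expectation parameter of a natural exponential family is a conjugate posterior mean. For other models they fix a Gaussian predictive law, and find that explicit and implicit score-driven updates (ESD and ISD) generally miss the posterior mean at second order. That error could be a property of the update, or it could be a consequence of the Gaussian law. We therefore ask for which observation densities some predictive law makes the update exactly Bayesian.

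We make four contributions. First, we find a class of non-exponential families in which ESD is exact in every smooth parameterization. We give the unique predictive law and the sharp condition for its existence. The class includes Student-$t$ scale and logistic location. Second, we show that ISD is exact in most of these log-scale and location models, under a different law, and also for Gaussian log variance. Third, we prove a converse for location and log-scale families. Fourth, we show that ESD is never exact in any of the three static simulation designs of Hansen and Tong. Table 1 summarizes the results.

**Table 1.** When is the update a posterior mean?

| Model | ESD | ISD |
|---|---|---|
| Gaussian location (known) | if the gain is below the variance | always |
| EGB2$(\alpha,\beta)$ location | iff $\alpha+\beta\ge1$ | if $\alpha+\beta\ge2$ |
| Student-$t_\nu$ log scale | iff $\nu\ge1$ | if $\nu\ge3$ |
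| Gaussian log variance | never | always |
| Student-$t_\nu$ location | never | not determined |
| Poisson log intensity | never | not determined |

Earlier exact results rest on linear posterior means under conjugacy; see Diaconis and Ylvisaker (1979), Harvey and Fernandes (1989), and Shephard (1994). Finding a prior for a given estimator by integration by parts is a classical idea, used for linear fractional estimators in exponential families by Ralescu and Ralescu (1981). Wesołowski (1995) identifies a joint law from a Pareto conditional distribution and a regression function, which is close to our uniqueness statement. Datta and Polson (2025) ask when rules based on Tweedie's formula are Bayes under Gaussian noise. Gribonval and Nikolova (2018) show that many posterior means are proximal maps for some penalty, whereas we fix the penalty and look for the prior. To our knowledge, the exactness results and the classification below are new.

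Section 2 defines exactness, Section 3 constructs the predictive laws, and Section 4 contains the converse results. Section 5 considers recursions, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendix.

## 2. Exact Updates

Let $Y|\theta\sim p(y|\theta)$, where $\theta$ lies in an open interval $\Theta$, and let $s(\theta)=\partial_\theta\log p(y|\theta)$. Given a current value $a$ and a gain $g>0$, the explicit update and the implicit update of Lange, van Os, and van Dijk (2026) are
$$
\delta^E=a+g\,s(a),\qquad \delta^I=a+g\,s(\delta^I).
$$
Any scaling of the score by a function of $a$ is absorbed in $g$.

An update $\delta(y)$ is *exact* if there is a probability measure $\pi$ on $\Theta$ such that
$$
\int\{\theta-\delta(y)\}\,p(y|\theta)\,\pi(d\theta)=0 \tag{1}
$$
for almost every $y$, with an absolutely convergent integral. We call $\pi$ an *exact law*. The definition does not require $a$ to be the mean of $\pi$, and Theorem 3 shows when it is.

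In a location family, $Y=\theta+\varepsilon$, where $\varepsilon$ has density $p$. Log-scale families take this form after a logarithmic transformation of the observation. The EGB2 and log-gamma densities are, up to an affine change of $y$,
$$
p(y)\propto \frac{e^{\alpha y}}{(1+e^y)^{\alpha+\beta}}
\qquad\text{and}\qquad
p(y)\propto \exp(\alpha y-e^y),\qquad \alpha,\beta>0. \tag{2}
$$
An affine change only rescales the parameter and the gain, so we work with these standard forms. If $Y=e^{\theta/2}Z$ with $Z\sim t_\nu$, then $\log(Y^2/\nu)-\theta$ is EGB2 with $(\alpha,\beta)=(1/2,\nu/2)$. If $Z$ is standard Gaussian, then $\log(Y^2/2)-\theta$ is log-gamma with $\alpha=1/2$.

## 3. Exact Updating beyond Conjugacy

Consider densities of the form
$$
p(y|\theta)=h(y)\,c(\theta)\,\{x(\theta)+v(y)\}^{-r},\qquad r>0. \tag{3}
$$
Here $h$, $c$, and $v$ are positive, and $v(Y)$ has no atoms. The functions $c$ and $x$ are continuously differentiable, and $x$ maps $\Theta$ onto $(0,\infty)$ with $x'>0$. The class is closed under smooth increasing reparameterizations. EGB2 location has $x=e^\theta$, $v=e^y$, $c=e^{\beta\theta}$, and $r=\alpha+\beta$.

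### 3.1 Explicit updating

Under (3),
$$
\delta^E=d-\frac{g\,r\,x'(a)}{x(a)+v},\qquad d=a+g\,\frac{c'(a)}{c(a)},
$$
so the update lies between $d_0=d-grx'(a)/x(a)$ and $d$. Define
$$
w(\theta)=g\,r\,x'(a)-(\theta-d)\{x(\theta)-x(a)\}.
$$

**Theorem 1 (Exactness of ESD).** *Suppose that (3) holds and that $d_0,d\in\Theta$. Then $w$ has exactly two zeros, $\theta_-<\theta_+$. ESD is exact if and only if $r\ge1$, and the exact law is then unique. For $r>1$, it has density*
$$
\pi(\theta)\propto\frac{x'(\theta)}{c(\theta)\,w(\theta)}
\exp\Big\{-(r-1)\int_a^\theta\frac{(z-d)\,x'(z)}{w(z)}\,dz\Big\},
\qquad \theta_-<\theta<\theta_+. \tag{4}
$$
*For $r=1$, it has masses proportional to $1/\{c(\theta_\pm)|\theta_\pm-d|\}$ at $\theta_\pm$.*

The condition on $d_0$ and $d$ keeps the update away from the boundary of $\Theta$. It holds for every gain when $\Theta=\mathbb R$. At small gains the exact law has a simple shape.

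**Corollary 1.** *Let $r\ge1$ and $g\downarrow0$. Then $(\theta_\pm-a)/\sqrt g\to\pm\sqrt r$. The law of $(\theta-a)/\sqrt g$ converges to the density proportional to $(r-z^2)^{(r-3)/2}$ on $|z|<\sqrt r$ if $r>1$, and to equal masses at $\pm1$ if $r=1$. The limit has variance one and kurtosis $3r/(r+2)$.*

Thus, heavier tails in the observation density call for lighter tails in the predictive law. The threshold $r=1$ is reached when the required kurtosis falls to one, its smallest possible value.

There is no conflict with the expansion of Hansen and Tong. In a location family, the first four moments of $\theta-a$ differ from those under $\mathcal N(a,g)$ by $O(g^2)$; see Appendix C. These differences cancel their curvature and mean–mode terms.

### 3.2 Implicit updating

Put
$$
u=\frac{v-x(a)}{v+x(a)},\qquad \xi=\frac{x(\theta)-x(a)}{x(\theta)+x(a)},\tag{5}
$$
both of which lie in $(-1,1)$. ESD is affine in $u$. The next result covers a larger class of updates.

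**Theorem 2 (A class of exact updates).** *Suppose that (3) holds with $r\ge2$. Let*
$$
\delta=m+\int\frac{u}{1-ut}\,\rho(dt), \tag{6}
$$
*where $\rho$ is a finite positive measure with compact support in $(-1,1)$. If the values of (6) at $u=\pm1$ belong to $\Theta$, then $\delta$ is exact under a compactly supported law.*

**Corollary 2 (Exactness of ISD).** *For every $a$ and every $g>0$, ISD is exact in the EGB2 location family with $\alpha+\beta\ge2$ and in every log-gamma location family. In each case there is an exact law with finite variance.*

In these models, the posterior mode under a Gaussian law is therefore the posterior mean under another law. A unique Bayes rule with finite Bayes risk is admissible. Hence, for EGB2 with $\alpha+\beta\ge2$, both ESD and ISD are admissible under squared-error loss, and each has strictly lower average risk than the other under its own exact law.

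## 4. Converse Results

### 4.1 Location and log-scale families

We call ESD *locally exact* if there are gains $g\downarrow0$, along some sequence, with exact laws $\pi_g$ that satisfy
$$
\int|\theta-a|^7\,\pi_g(d\theta)=O(g^{7/2}). \tag{7}
$$
This is the small-variance regime of Hansen and Tong without the Gaussian assumption. The laws may be discrete or asymmetric, and their shape may change with $g$.

**Theorem 3 (Classification).** *Let $p$ be a positive density on $\mathbb R$ with bounded continuous derivatives through order six. In the location family generated by $p$, ESD is locally exact if and only if $p$ is Gaussian, or EGB2 with $\alpha+\beta\ge1$. The mean of $\pi_g$ is then $a+O(g^2)$. It can equal $a$ along the whole sequence if and only if $p$ is Gaussian or $\alpha=\beta$.*

### 4.2 Updates that are never exact

For three standard models, no condition on the predictive law is needed.

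**Proposition 1.** *For every $a$ and every $g>0$, ESD is not exact for*

1. *Student-$t_\nu$ location, with any $\nu>0$;*
2. *log-gamma location, which includes Gaussian log variance;*
3. *Poisson log intensity.*

In the last two cases the update is unbounded. The first case shows that a bounded score is not sufficient for exactness. With Student-$t$ errors and $\nu\ge1$, the scale update is Bayesian and the location update is not.

## 5. Recursive Updating

Let $p$ be EGB2 with $\alpha+\beta\ge1$, and consider the recursion
$$
a_{t+1}=\omega+\phi\{a_t+g\,s_t(a_t)\}.
$$
Let $\theta_t-a_t$ be drawn from the exact law for $a=0$, independently of the past, and let $Y_t=\theta_t+\varepsilon_t$. By Theorem 1, the term in braces equals $\mathbb E(\theta_t|\mathcal F_t)$ at every date, where $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. As in the conjugate case, $p$ describes the observation given the state, and the density given the past is a mixture.

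In this construction the state depends on past observations. Uniqueness of the exact law shows that such feedback is unavoidable.

**Proposition 2.** *Let $Y_t=\theta_t+\varepsilon_t$, where the $\varepsilon_t$ are independent with a common EGB2 density and are independent of the process $(\theta_t)$, which is otherwise arbitrary. Suppose that, at some date,*
$$
\mathbb E(\theta_t|\mathcal F_t)=a_t+g_t\,s_t(a_t),
$$
*where $a_t$ and $g_t>0$ are $\mathcal F_{t-1}$-measurable. Then $a_t$ and $g_t$ are almost surely constant.*

Thus, unlike the Kalman recursion, a data-dependent Beta-$t$-EGARCH update is not the filter of any parameter-driven model with the same observation density.

## 6. Examples

### 6.1 Beta-$t$-EGARCH

Let $Y=e^{\theta/2}Z$ with $Z\sim t_\nu$, and take $a=0$. Then
$$
\delta^E=\frac g2\Big\{\frac{(\nu+1)y^2}{\nu+y^2}-1\Big\},
\qquad
w(\theta)=\frac g2(1+\nu e^\theta)-\theta(e^\theta-1).
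$$
For $\nu>1$, the exact law is supported where $w>0$ and has density
$$
\pi(\theta)\propto\frac{e^{(1-\nu/2)\theta}}{w(\theta)}
\exp\Big\{-\frac{\nu-1}{2}\int_0^\theta\frac{(z-g\nu/2)e^z}{w(z)}\,dz\Big\}.
$$
Its small-gain limit is the arcsine law for $\nu=3$, the uniform law for $\nu=5$, and the semicircle law for $\nu=7$.

The case $\nu=1$ can be checked by hand. Equal masses at $\pm\theta_+$ give the posterior mean $\theta_+\tanh(\theta_+/2)\,(y^2-1)/(y^2+1)$. This is $\delta^E$ with $g=2\theta_+\tanh(\theta_+/2)$.

### 6.2 Beta-$t$-GARCH

Let $\theta$ be the variance of a Student-$t_\nu$ observation, $\nu>2$. Then $x=\theta$, $c=\theta^{\nu/2}$, $v=y^2/(\nu-2)$, and $r=(\nu+1)/2$. With $a=1$ and $g=2\gamma$, where $0<\gamma<1$,
$$
\delta^E=1-\gamma+\gamma\,\frac{(\nu+1)y^2}{\nu-2+y^2}.
$$
The endpoints $\theta_\pm$ are the roots of $\theta^2-(2+\gamma\nu)\theta+1-\gamma$, and (4) becomes
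$$
\pi(\theta)\propto\theta^{-\nu/2}(\theta-\theta_-)^{A-1}(\theta_+-\theta)^{B-1},
$$
with $A=(r-1)(1+\gamma\nu-\theta_-)/(\theta_+-\theta_-)$ and $B=r-1-A$.

As $\nu\to\infty$, we have $B\to1/(2\gamma)$ and $A\theta_-\to(1-\gamma)/(2\gamma)$. The kernel tends to that of the inverse gamma law with shape $(1+\gamma)/(2\gamma)$ and mean one. The conjugate GARCH update of Hansen and Tong is therefore the limit of a family of exact robust updates.

## 7. Conclusion

Exact Bayesian score-driven updating does not require an exponential family or the expectation parameterization. It holds for Student-$t$ scale models and for EGB2 location models above a sharp threshold. Under condition (7), the EGB2 and Gaussian densities exhaust the smooth location and log-scale families. We have not classified the densities when (7) is dropped, and we have not determined whether ISD is exact for EGB2 with $\alpha+\beta<2$.

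# Appendix

Appendices A and B treat explicit and implicit updating. Appendix C proves the classification, and Appendix D proves the two propositions.

## A. Proofs for explicit updating

In the variables (5),
$$
x(\theta)+v=\frac{\{x(\theta)+x(a)\}\{v+x(a)\}}{2x(a)}\,(1-u\xi).
$$
Let $\lambda$ be the image of $c(\theta)\{x(\theta)+x(a)\}^{-r}\pi(d\theta)$ under $\theta\mapsto\xi$. Then (1) reads
$$
\int\{\theta(\xi)-\delta\}(1-u\xi)^{-r}\lambda(d\xi)=0. \tag{A.1}
$$

### A.1 Proof of Theorem 1 (exactness of ESD)

*Zeros of $w$.* The function $w$ is positive on the closed interval between $a$ and $d$, and it decreases strictly as $\theta$ moves away from that interval. It tends to $-\infty$ at the upper end of $\Theta$. At the lower end it tends to $x(a)(\inf\Theta-d_0)<0$. So it has exactly two zeros, and $a$ and $d$ lie between them.

*Existence.* Since $(\theta-\delta^E)\{x(a)+v\}=(\theta-d)\{x(\theta)+v\}+w(\theta)$, condition (1) is equivalent to
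$$
\int\big[(\theta-d)(x+v)^{1-r}+w\,(x+v)^{-r}\big]\,c\,d\pi=0. \tag{A.2}
$$
For $r=1$, the stated two-point law makes the integral of each term zero.

For $r>1$, let $F$ be the exponential factor in (4), so that $F'=-(r-1)(\theta-d)x'F/w$. Because $w=O(|\theta-\theta_\pm|)$, the function $F$ tends monotonically to zero near each endpoint. The equation for $F'$ then shows that $x'F/w$ is integrable, so (4) is proper. With $c\,d\pi=(x'F/w)\,d\theta$, the integrand in (A.2) is the derivative of $-F(x+v)^{1-r}/(r-1)$. The integral therefore vanishes.

*Necessity and uniqueness.* Let $\pi$ be any exact law. Put
$$
G=\frac{grx'(a)}{2x(a)},\qquad m=d-G,\qquad \tau(\xi)=\theta(\xi)-m,
$$
so that $\delta^E=m+Gu$. The function $\tau$ is increasing and has a zero $\xi_0$, since $m=(d_0+d)/2\in\Theta$. Also,
$$
W(\xi):=G-\xi\tau(\xi)=\frac{w(\theta)}{x(\theta)+x(a)}.
$$

For fixed $u$, the kernel $(1-u\xi)^{-r}$ is bounded away from zero. Hence $\lambda$ is finite and $\tau$ is $\lambda$-integrable. The left side of (A.1) is analytic in $|u|<1$ and vanishes at uncountably many points, so its Taylor coefficients vanish:
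$$
\int\tau\,d\lambda=0,\qquad
(r+k-1)\int\tau\xi^k\,d\lambda=Gk\int\xi^{k-1}\,d\lambda,\quad k\ge1. \tag{A.3}
$$
Thus $(r-1)\int\tau f\,d\lambda=\int Wf'\,d\lambda$ for every polynomial $f$.

Let $H(\xi)=\int_{(\xi,1)}\tau\,d\lambda$. Fubini's theorem gives $\int\tau f\,d\lambda=\int_{-1}^1f'H\,d\xi$. Finite signed measures on $[-1,1]$ are determined by their moments, so
$$
W(\xi)\,\lambda(d\xi)=(r-1)H(\xi)\,d\xi. \tag{A.4}
$$
Since $\tau$ is increasing with integral zero, $H\ge0$. By (A.3) with $k=1$, the measure $\lambda$ is not concentrated at $\xi_0$. Hence $H>0$ near $\xi_0$, where also $W>0$. Equation (A.4) now forces $r\ge1$.

If $r=1$, then $\lambda$ is concentrated on the two zeros $\xi_\pm$ of $W$, and $\int\tau\,d\lambda=0$ fixes the ratio of the masses.

If $r>1$, then (A.4) shows that $\lambda$ has no mass where $W<0$. On $(\xi_-,\xi_+)$ it has density $(r-1)H/W$, and $H'=-(r-1)\tau H/W$. This determines $H$ up to a factor. As for $F$ above, it also implies that $H\to0$ at both endpoints. These one-sided limits equal $|\tau(\xi_\pm)|\,\lambda\{\xi_\pm\}$, so the endpoints carry no mass. Thus $\lambda$ is unique up to a factor, and $\pi$ is unique. $\square$

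### A.2 Proof of Corollary 1

We have $w(a+z\sqrt g)/g\to x'(a)(r-z^2)$, which gives the endpoints. Put $Z=(\theta-a)/\sqrt g$ and $\kappa=x'(a)/\{2x(a)\}$, so that $G=gr\kappa$. Uniformly on the support, $\xi/\sqrt g=\kappa Z+o(1)$ and $\tau/\sqrt g=Z+o(1)$, and the weight that defines $\lambda$ tends to a positive constant.

By (A.3), the moments of any limit law satisfy $m_1=0$ and $(r+k-1)m_{k+1}=rk\,m_{k-1}$. Integration by parts shows that the stated density has these moments, and the case $r=1$ is immediate. Moments determine a compactly supported law. $\square$

## B. Proofs for implicit updating

### B.1 Proof of Theorem 2 (a class of exact updates)

We obtain $\lambda$ as one obtains a stationary law from a generator with the positive maximum principle; compare Ethier and Kurtz (1986, Ch. 4).

Let $\tau=\theta(\xi)-m$ and $R(\xi)=\int(\xi-t)^{-1}\rho(dt)$. The values of (6) at $u=\pm1$ are $m+R(\pm1)$. We can therefore choose $b<1$ such that $(-b,b)$ contains the support of $\rho$, $R(b)<\tau(b)$, and $R(-b)>\tau(-b)$. For $\Phi\in C^2[-b,b]$, define the continuous function
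$$
\mathcal L\Phi(\xi)=-\tau(\xi)\Phi'(\xi)+\int\!\!\int_0^1 s^{r-1}\Phi''\{t+s(\xi-t)\}\,ds\,\rho(dt).
$$

Let $\xi$ maximize $\Phi$. We claim that $\mathcal L\Phi(\xi)\le0$. For $t\neq\xi$, put $\varphi(s)=\Phi\{t+s(\xi-t)\}-\Phi(\xi)\le0$. Two integrations by parts give
$$
\int_0^1s^{r-1}\varphi''\,ds=\varphi'(1)+
\begin{cases}\varphi(0),&r=2,\\[2pt]
(r-1)(r-2)\int_0^1s^{r-3}\varphi\,ds,&r>2.\end{cases}
$$
So the inner integral in $\mathcal L\Phi(\xi)$ is at most $\Phi'(\xi)/(\xi-t)$.

If $\xi$ is interior, this bound is zero, and for $t=\xi$ the inner integral is $\Phi''(\xi)/r\le0$. If $\xi=\pm b$, then $\pm\Phi'(\xi)\ge0$ and
$$
\mathcal L\Phi(\xi)\le\Phi'(\xi)\{R(\xi)-\tau(\xi)\}\le0.
$$
This proves the claim.

The range of $\mathcal L$ is thus a subspace of $C[-b,b]$ that misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\lambda$ on $[-b,b]$ satisfies $\int\mathcal L\Phi\,d\lambda=0$ for all $\Phi$.

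Take $\Phi(\xi)=(1-u\xi)^{1-r}$. For $A,B>0$, differentiating $[s/\{sA+(1-s)B\}]^r$ shows that
$$
\int_0^1\frac{r\,s^{r-1}\,ds}{\{sA+(1-s)B\}^{r+1}}=\frac1{A^rB}.
$$
With $A=1-u\xi$ and $B=1-ut$, this gives
$$
\mathcal L\Phi(\xi)=(r-1)\,u\,(1-u\xi)^{-r}\{\delta-\theta(\xi)\}.
$$
Hence (A.1) holds for $u\ne0$, and at $u=0$ by continuity. The measure $\pi$ that corresponds to $\lambda$ has compact support in $\Theta$ and can be normalized. $\square$

### B.2 Proof of Corollary 2 (exactness of ISD)

Take $a=0$. Both densities are log-concave, so the implicit equation has a unique solution.

*EGB2.* The implicit equation is equivalent to $y=\Upsilon(\delta)$, where
$$
\Upsilon(\delta)=\delta+\log\frac{\delta+g\alpha}{g\beta-\delta},\qquad -g\alpha<\delta<g\beta.
$$
With the principal logarithm, $\Upsilon$ maps the upper half-plane $\mathbb H$ into itself. Its critical points solve $(\delta+g\alpha)(\delta-g\beta)=g(\alpha+\beta)$ and are real.

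Let $S=\{0<\operatorname{Im}y<\pi\}$. On the real axis, the boundary values of $\operatorname{Im}\Upsilon$ are $0$ or $\pi$. Moreover, $|\Upsilon|\to\infty$ at $-g\alpha$, $g\beta$, and $\infty$. Hence $\Upsilon:\mathbb H\cap\Upsilon^{-1}(S)\to S$ is a proper local homeomorphism, and therefore a covering. Since $S$ is simply connected, the real inverse $\delta(y)$ continues analytically to $S$, with values in $\mathbb H$.

The map $u=\tanh(y/2)$ takes $S$ onto $\mathbb H$. Furthermore,
$$
u=\frac{e^\delta(\delta+g\alpha)-(g\beta-\delta)}{e^\delta(\delta+g\alpha)+(g\beta-\delta)}
$$
is analytic with nonzero derivative at $\delta=-g\alpha$ and $\delta=g\beta$. So $\delta$, as a function of $u$, maps $\mathbb H$ into itself and is real-analytic on $(-1/b_0,1/b_0)$ for some $b_0<1$.

By the Nevanlinna representation, every function with these two properties has the form (6), with $\rho$ finite, positive, and supported on $[-b_0,b_0]$; see Donoghue (1974, Ch. II). Theorem 2 applies.

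*Log-gamma.* The shifted EGB2 densities $p_r(y)\propto e^{\alpha y}(1+e^y/r)^{-r}$ are uniformly bounded for large $r$ and converge locally uniformly to the log-gamma density. Put $\psi_r=-p_r'/p_r$, so that $|\psi_r(y)|\le\alpha+e^y$. Let $\pi_r$ be an exact law for the implicit update $\delta_r$.

Under $\pi_r$, the residual $\eta=Y-\delta_r(Y)$ equals $\mathbb E(\varepsilon|Y)$. The moments
$$
\mathbb E\,e^{k\varepsilon}=\frac{r^k\,\Gamma(\alpha+k)\,\Gamma(r-\alpha-k)}{\Gamma(\alpha)\,\Gamma(r-\alpha)}
$$
stay bounded as $r\to\infty$ for $k=2$ and $k=-\alpha/2$. By Jensen's inequality, so do $\mathbb E\eta^2$ and $\mathbb Ee^{2\eta}$. Since $Y=\eta+g\psi_r(\eta)$ and $\theta=Y-\varepsilon$, the laws $\pi_r$ have bounded second moments.

Take a weakly convergent subsequence. Monotonicity of the implicit equation shows that $\delta_r(y)$ converges to the log-gamma implicit update. Uniform integrability then lets us pass to the limit in (1). The limit law has finite variance by Fatou's lemma. $\square$

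## C. Proof of Theorem 3 (classification)

*Sufficiency.* For Gaussian errors with variance $\sigma^2>g$, the law $\mathcal N\{a,\,g\sigma^2/(\sigma^2-g)\}$ is exact. For EGB2, Theorem 1 gives exactness and Corollary 1 gives (7). If $\alpha=\beta$, reflection about $a$ preserves exactness, so the unique exact law has mean $a$.

*Necessity.* The symbols introduced below are local to this appendix. Take $a=0$, and put $q(t)=p(-t)$, $\ell_i=q^{(i)}/q$, and $\mu_i=\int\theta^i\,d\pi_g$.

No nonzero integrable function on $\mathbb R$ solves a homogeneous linear differential equation with constant coefficients. Hence $\ell_0,\dots,\ell_5$ are linearly independent. Pointwise bounds and limits for their linear combinations therefore pass to the coefficients.

**Step 1: two differential equations.** By continuity, exactness gives
$$
\int\theta\,q(t+\theta)\,d\pi_g=g\,\ell_1(t)\int q(t+\theta)\,d\pi_g\qquad\text{for all }t.
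$$
Taylor's theorem and (7) yield, for each $t$ and $1\le n\le5$,
$$
\sum_{i=0}^{n}\frac{\mu_{i+1}}{i!}\ell_i
=g\,\ell_1\sum_{i=0}^{n-1}\frac{\mu_i}{i!}\ell_i+O(g^{(n+2)/2}). \tag{C.1}
$$
The case $n=1$ gives $\mu_1=O(g^{3/2})$. The case $n=2$ then shows that $\mu_1$, $\mu_2-g$, and $\mu_3$ are $O(g^2)$.

For $n=3$, subtract $g\ell_1$ and divide by $g^2$. The right side tends to $\ell_1\ell_2/2$. So $m_i=\lim\mu_i/g^2$ exists for $i=1,3,4$, and $m_4\ge1$ by the Cauchy–Schwarz inequality. In the limit,
$$
\ell_3=(1+b)\ell_1\ell_2+c_1\ell_2+c_2\ell_1+c_3, \tag{C.2}
$$
where $b=3/m_4-1\in(-1,2]$, $c_1=-3m_3/m_4$, and $c_3=-6m_1/m_4$.

By (C.2), $\ell_1\ell_2$ is a linear combination of $\ell_0,\dots,\ell_3$. For $n=5$, move $g\ell_1+g\mu_2\ell_1\ell_2/2$ to the left side of (C.1) and divide by $m_4g^3/24$. The limit is
$$
\ell_1\ell_4-\tfrac43c_1\ell_1\ell_3-4c_3\ell_1^2=\sum_{i=0}^5e_i\ell_i,
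\qquad e_5=\lim\frac{\mu_6}{5m_4g^3}>0. \tag{C.3}
$$

**Step 2: a sign restriction.** Put $k=1+b/2$ and
$$
E=qq''-kq'^2-c_1qq'-\tfrac12c_2q^2 .
$$
Equation (C.2) gives $E'=c_3q^2-c_1q'^2$. Since $q$ is integrable and Lipschitz, it vanishes at $\pm\infty$. Positivity of $q$ implies $q'^2\le2q\sup|q''|$. Hence $E\to0$ at $\pm\infty$, and
$$
c_1\int q'^2=c_3\int q^2. \tag{C.4}
$$

We will show that $x=\ell_1$ satisfies a Riccati equation,
$$
x'=\tfrac b2x^2+d_1x+d_2 . \tag{C.5}
$$
If $c_1=c_3=0$, then $E=0$, which is (C.5) with $d_1=0$. By (C.4), we may assume in Steps 3 and 4 that $c_1c_3>0$.

**Step 3: an invariant algebraic curve.** We use the method of Darboux polynomials; see Goriely (2001). Put $z=\ell_2$, $M=bx+c_1$, and $N=c_2x+c_3$. By (C.2), $(x,z)$ is a nonconstant analytic trajectory of the vector field
$$
X=(z-x^2)\partial_x+(Mz+N)\partial_z .
$$
The recursion $\ell_{i+1}=(X+x)\ell_i$ expresses each $\ell_i$ as a polynomial in $(x,z)$. Give $x$ weight one and $z$ weight two. The parts of highest weight in $\ell_3$, $\ell_4$, and $\ell_5$ are $1+b$ times
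$$
xz,\qquad z(z+bx^2),\qquad xz\{(4b+1)z+b(b-1)x^2\}.
$$

Let $P(x,z)$ be the left side of (C.3) minus the right side. Its part of weight five is
$$
(1+b)\,xz\,\big[\{1-e_5(4b+1)\}z+b\{1-e_5(b-1)\}x^2\big].
$$
For $b\ne0$, this vanishes only if $b=-2/3$ and $e_5=-3/5$, which is excluded. For $b=0$, it vanishes only if $e_5=1$. In that case $\ell_4=z^2+2c_1xz+\cdots$ and $\ell_5=xz^2+4c_1z^2+\cdots$, up to terms of lower weight. The part of weight four in $P$ is then
$$
z\{\tfrac23c_1x^2-(4c_1+e_4)z\}\ne0 .
$$
In all cases, $P$ has a nonzero highest part of the form $x^iz(C_1z+C_2x^2)$. Moreover, $C_2=0$ is possible only if $b\ge0$.

By analyticity, some irreducible real factor $f$ of $P$ vanishes along the whole trajectory, and then so does $Xf$. Coprime polynomials in two variables have finitely many common zeros. Hence $Xf=Kf$ for a polynomial $K$ of weight at most one.

Let $f_0$ be the highest part of $f$, and let $X_0=(z-x^2)\partial_x+bxz\,\partial_z$. Then $f_0$ divides $X_0f_0$. By the product rule, each irreducible factor $h$ of $f_0$ divides $X_0h$. This fails for $h=x$. For $h=z-\kappa x^2$ it requires $\kappa(b+2-2\kappa)=0$. Since $f_0$ divides the highest part of $P$, it is, up to a constant, one of
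$$
z,\qquad z-kx^2,\qquad z^2\ \ (\text{with }b\ge0),\qquad z(z-kx^2).
$$
The first case contradicts linear independence. The second gives (C.5).

**Step 4: exclusion of the last two cases.** Write $f=z^2+A(x)z+B(x)$, where $\deg B\le3$ and $A=-\kappa x^2+a_1x+a_0$ with $\kappa\in\{0,k\}$. Comparing powers of $z$ in $Xf=Kf$ gives
$$
K=A'+2M,\qquad B'=x^2A'+(A'+M)A-2N,\qquad NA=KB+x^2B'. \tag{C.6}
$$

Suppose that $\kappa=0$, so that $b\ge0$. If $B$ has degree $n\ge1$, the right side of the third equation has degree $n+1$, because $2b+n>0$. Hence $\deg B\le1$. The coefficient of $x^2$ in the second equation then gives $(1+b)a_1=0$. So $A$ is constant, and the third equation makes $B$ constant. Thus $z$ is constant along the trajectory, contrary to linear independence.

Suppose that $\kappa=k$. The coefficient of $x^4$ in the third equation is $1+b$ times the cubic coefficient of $B$, so $\deg B\le2$. The coefficient of $x^2$ in the second equation gives $a_1=-ke$, where $e=a_1+c_1$. Thus $c_1=(1+k)e$ and $e\ne0$.

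Multiplying $t$ by a nonzero constant preserves the form of $X$ and the sign of $c_1c_3$, so we may take $e=2$. Then $c_1>0$ and $c_3>0$.

Change variables to $u=x+1$ and $\zeta=z-1$, and put $j=2-k\in[0,3/2)$. Then $M=bu+4$ and
$$
X=\{\zeta-u(u-2)\}\partial_u+(M\zeta+\tilde N)\partial_\zeta,\qquad
\tilde N=M+N=N_1u+N_0 .
$$
Evaluating $\tilde N$ at $u=1$ gives
$$
N_1+N_0=c_1+c_3>0. \tag{C.7}
$$
In the new variables, $f=\zeta^2+(\gamma-ku^2)\zeta+\tilde B(u)$ for a constant $\gamma$. Equations (C.6) hold with $x^2$ replaced by $u(u-2)$. The first two give
$$
K=8-2ju,\qquad \tilde B=-(\gamma+N_1)u^2+(4\gamma-2N_0)u+B_0 .
$$
The coefficients of $u^3$, $u^2$, $u$, and $1$ in the third give
$$
jN_1=2(1-j)\gamma,\qquad 4N_1=j(3N_0-8\gamma),
$$
$$
\gamma N_1=24\gamma-12N_0-2jB_0,\qquad \gamma N_0=8B_0 .
$$
The last three equations imply $(N_0-2\gamma)(j\gamma+12)=0$.

If $N_0=2\gamma$, the first two give $\gamma(j-2)^2=0$, and hence $N_0=N_1=0$. If $j\gamma=-12$, they give
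$$
N_1=-\frac{24(1-j)}{j^2},\qquad N_0=-\frac{32(1-j+j^2)}{j^3},\qquad
N_1+N_0=-\frac{8(4-j+j^2)}{j^3}<0 .
$$
Both cases contradict (C.7). This establishes (C.5).

**Step 5: the densities.** A nonconstant solution of (C.5) is strictly monotone. Since $q$ is integrable, $x=q'/q$ is decreasing and changes sign.

If $b\ne0$, a nonconstant solution that exists on all of $\mathbb R$ lies between two real roots of the right side. The sign change makes these roots satisfy $x_2<0<x_1$. The solution decreases only if $b>0$. Put $r=2/b\ge1$ and $\sigma=r/(x_1-x_2)$. Integration gives
$$
q(t)\propto e^{x_1t}\{1+e^{(t-t_0)/\sigma}\}^{-r},
$$
so $p$ is EGB2 with $\alpha+\beta=r\ge1$.

If $b=0$ and $d_1=0$, then $p$ is Gaussian. If $b=0$ and $d_1\neq0$, then $p$ is log-gamma. This is excluded by Proposition 1, whose proof does not use Theorem 3.

Finally, Step 1 showed that $\mu_1=O(g^2)$. If $\mu_1=0$ along the sequence, then $c_3=0$, and Step 2 gives $c_1=d_1=0$. So $p$ is Gaussian or $x_1=-x_2$, which means that $\alpha=\beta$. $\square$

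## D. Proofs of the impossibility results

### D.1 Proof of Proposition 1

*Student-$t$ location.* After translation and rescaling, $p(y)\propto(1+y^2)^{-(\nu+1)/2}$ and $\delta^E=Gy/(1+y^2)$ with $G>0$. Suppose that $\pi$ is exact. Put $f=\pi*p$ and
$$
J(y)=\int\theta\,p(y-\theta)\,\pi(d\theta)=yf(y)-\{\pi*(yp)\}(y),
$$
so that $(1+y^2)J=Gyf$.

Let $\varphi$ and $\chi$ be the characteristic functions of $\pi$ and $p$. For $t>0$, $\chi(t)\propto t^{\nu/2}K_{\nu/2}(t)$, where $K_{\nu/2}$ is the modified Bessel function. It is smooth and positive, with $\chi'/\chi\to-1$ and $\chi''/\chi\to1$ as $t\to\infty$.

The function $yp$ is bounded. By Fubini's theorem, the distributional Fourier transform of $\pi*(yp)$ on $(0,\infty)$ is $-i\varphi\chi'$. That of $J$ is therefore $-i\varphi'\chi$. Hence $\varphi'\chi-(\varphi'\chi)''=G(\varphi\chi)'$, or
$$
\varphi'''+2\frac{\chi'}{\chi}\varphi''+\Big(\frac{\chi''}{\chi}-1+G\Big)\varphi'+G\frac{\chi'}{\chi}\varphi=0,\qquad t>0 .
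$$
Distributional solutions of this equation are smooth.

The limiting characteristic polynomial is $z^3-2z^2+Gz-G$. Its roots have positive real parts, because $z^3+2z^2+Gz+G$ satisfies the Routh–Hurwitz condition $2G>G>0$. A quadratic Lyapunov function for the limiting system then shows that $(\varphi,\varphi',\varphi'')$ is either identically zero or grows exponentially.

A bounded solution of a monic linear equation with bounded coefficients on a half-line has bounded derivatives up to the order of the equation (Landau, 1930). Since $|\varphi|\le1$, it follows that $\varphi=0$ on $(0,\infty)$. This contradicts the continuity of $\varphi$ and $\varphi(0)=1$.

*Log-gamma location.* Take $a=0$, $v=e^y$, and $x=e^{-\theta}$. Let $\lambda$ be the image of $e^{-\alpha\theta}\pi(d\theta)$ on $(0,\infty)$, and put $\tau(x)=g\alpha-\log x$. Exactness means that
$$
\int\tau e^{-vx}\,d\lambda=gv\int e^{-vx}\,d\lambda,\qquad v>0 .
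$$
The function $n(x)=\int_{(0,x]}\tau\,d\lambda$ is bounded on bounded intervals, and the left side equals $v\int_0^\infty n(x)e^{-vx}dx$. Uniqueness of Laplace transforms gives $g\lambda(dx)=n(x)\,dx$, so
$$
n(x)=\frac1g\int_0^x\tau(z)\,n(z)\,dz.
$$
Since $|\tau|$ is Lebesgue integrable at zero, Gronwall's inequality gives $n=0$. Then $\lambda=0$, which is impossible.

*Poisson log intensity.* Let $f$ be the marginal probability mass function under an exact law. Jensen's inequality gives
$$
\exp\{a+g(y-e^a)\}\le\mathbb E(e^\theta|y)=(y+1)\frac{f(y+1)}{f(y)} .
$$
Hence $f(y+1)/f(y)\to\infty$, so $f$ is not summable. $\square$

### D.2 Proof of Proposition 2

For almost every history, the conditional law of $\theta_t$ given $\mathcal F_{t-1}$ is exact for $(a_t,g_t)$. By Theorem 1, the convex hull of its support is $a_t+I(g_t)$, where
$$
I(g)=\{\theta:\ \theta(e^\theta-1)\le g(\alpha+\beta e^\theta)\}.
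$$
The length of $I(g)$ is strictly increasing in $g$, so this hull determines $(a_t,g_t)$.

On the other hand, the conditional law has a density with respect to the marginal law of $\theta_t$. This density is proportional to $\mathbb E\{\prod_{i<t}p(y_i-\theta_i)\,|\,\theta_t\}$, which is positive. The two laws therefore have the same support for almost every history, and $(a_t,g_t)$ is almost surely constant. $\square$
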